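\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{problem}{Problem}
\newproof{proof}{Proof}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\gv}{\boldsymbol{g}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\OPT}{\mathbf{opt}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\lleq}{\leq_L}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\begin{frontmatter}

\title{The Exact Capacity Cost of Placing Replicas One Block at a Time
Under Correlated Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mills, Chandrasekaran and Mittal measure the exposure of replicated data to
correlated failure by a lexicographically ordered vector, the failure aggregate,
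and minimize it for a list of blocks known in advance. We ask how much extra
capacity is needed when blocks arrive one at a time, are never moved or deleted,
and must at every moment have an aggregate no worse than the offline optimum on
the original capacities. We determine the worst-case factor exactly, allowing an
additive term per server that depends only on the replication factors. If the
failure domains form a tree and the replication factors are $r_1<\dots<r_s$, the
factor is $\sum_i H_{r_i-r_{i-1}}$, where $r_0=0$ and $H_k$ is the $k$th harmonic
number. This equals $\delta+H_{\rho-\delta}$ when the replication factors range
over $\rho-\delta,\dots,\rho$, and a polynomial-time quota algorithm attains it.
For a single replication factor $r\ge2$ and trees whose servers all have the same
depth, the factor is $H_{r-1}$. For arbitrary failure graphs, with no limit on
running time, it is $\sum_i\beta_{r_i}$, where $\beta_r\sim\ln r$ is the constant
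that arises in merging $r$ p-values by their harmonic mean. All three lower bounds
hold for randomized algorithms.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{s:intro}

A storage cluster fills up gradually. Each block of data is replicated when it is
written, at a time when nobody knows how many blocks will follow or how many
replicas they will need. The servers chosen at that moment determine how many
copies a failed rack or power supply can take down together. Revising the choice
later means copying data across the network.

Mills, Chandrasekaran and Mittal \cite{MCM} model such failures by a tree, and
score a placement by its \emph{failure aggregate}. This vector counts the events
that disable all replicas, then those that disable all but one, and so on. They
solve two problems: placing one block optimally, and placing a known list of
blocks optimally on servers of limited capacity. A running system lies between
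the two. It acts on one block at a time, but is judged on all of them together.

A small example shows the difficulty. Three stand-alone servers have room for six
replicas each, and all other servers share one large rack. Every block needs three
replicas. If there are at most $6$ blocks, the optimum avoids the rack. With at
most $9$ blocks, it puts no more than one replica of any block in the rack, and
with at most $18$, no more than two. A system that keeps pace with the optimum
without moving data must therefore give three stand-alone slots to each of the
first $6$ blocks, two to each of the next $3$, and one to each of the next $9$.
This takes $33$ slots where the optimum has $18$. We are led to the following
question: \emph{by what factor must the servers be enlarged so that blocks placed
one at a time are always as safe as the optimal multi-placement?} It will turn out
that for three replicas no tree is worse than this example, whose ratio is $11/6$.

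To our knowledge this question has not been considered. The multi-block algorithm
of \cite{MCM} is offline, and the sequel on multitrees \cite{MCM2} treats a single
block. Korupolu and Rajaraman \cite{KR} study failure-aware placement under a
different objective. Among deployed systems, CRUSH \cite{CRUSH} places each block
pseudo-randomly according to administrator rules, without optimizing the failure
aggregate. Garage \cite{Garage} recomputes a layout by network flow when the
cluster changes, and then minimizes the data transferred.

Our question is one of resource augmentation \cite{KP}. The closest result in
spirit is that of Chrobak, Kenyon, Noga and Young \cite{CKNY}, who find the exact
factor by which an incremental $k$-median solution must be enlarged to match the
optimal cost for every $k$. Reserving capacity for classes of future requests is
familiar from online booking \cite{BQ}. A logarithmic overhead in the rank also
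appears in Karger's greedy packing of matroid bases \cite{Karger}, where the goal
is feasibility and no cost has to be matched. In the online base packing problem
of Chandrasekaran, Chekuri and Zhu \cite{CCZ} it is the ground set that arrives
online, whereas our servers are fixed. Our analysis borrows exchange inequalities
from discrete convex analysis \cite{Murota} and, for general graphs, two tools
from the study of sums of dependent random variables \cite{EP,WW}.

\paragraph{Our Contributions:}
We assume throughout that blocks are neither moved nor deleted, and we allow each
server an additive number of replicas that depends only on the set $R$ of
replication factors. For trees, we show that the required factor is exactly
$\sum_iH_{r_i-r_{i-1}}$, where $R=\{r_1<\dots<r_s\}$ and $r_0=0$. It does not
depend on the size or height of the tree or on the number of blocks. Our algorithm
splits each server into quotas for first replicas, second replicas, and so on, and
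places each block optimally within the quotas. Some reservation is needed. Placing
each block optimally on whichever servers still have room requires a factor of $r$
when $R=\{r\}$, and no factor suffices when $|R|\ge2$. For trees whose servers all
have the same depth and $R=\{r\}$ with $r\ge2$, the exact factor drops to
$H_{r-1}$.

For arbitrary failure graphs and algorithms of unlimited running time, we show
that the exact factor is $\sum_{r\in R}\beta_r$, where
\begin{equation}\label{e:beta}
\beta_r:=\inf_{u>1}\frac{(u+r-1)\ln u}{u-1}.
\end{equation}
Here $\beta_1=1$ and $\beta_2=2$. For $r\ge3$, $\beta_r$ is the constant found by
Vovk and Wang \cite{VW} for merging $r$ p-values by their harmonic mean, and they
show that $\beta_r/\ln r\to1$. Table~\ref{t:values} compares the two settings. In
a tree the skew $\delta$ is added to the logarithmic term, while in a general
graph it multiplies that term.

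\begin{table}[t]\centering
\begin{tabular}{lcc}\hline
Replication factors $R$ & Trees & General graphs\\\hline
$\{2\}$ & $3/2$ & $2$\\
$\{3\}$ & $11/6$ & $2.745\ldots$\\
$\{2,3\}$ & $5/2$ & $4.745\ldots$\\
$\{\rho-\delta,\dots,\rho\}$ & $\delta+H_{\rho-\delta}$ &
 $\sim(\delta+1)\ln\rho$ as $\rho\to\infty$\\\hline
\end{tabular}
\caption{The least capacity factor that allows online placement to match the
offline optimum.}\label{t:values}
\end{table}

\paragraph{Roadmap:}
Section~\ref{s:model} defines the problem. Section~\ref{s:trees} solves it for
trees, and Section~\ref{s:graphs} for general graphs. Section~\ref{s:future} lists
open questions. One construction is deferred to the appendix.

\section{Modeling}\label{s:model}

We use the model of \cite{MCM}. A \emph{failure model} is a directed graph on a
set $V$ of $n$ nodes, with a set $L\subseteq V$ of \emph{servers}. By a
\emph{tree} we mean an arborescence whose servers are its leaves. Each server
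$\ell$ has a positive integer capacity $c(\ell)$. For a function $w$ on $L$ and
$S\subseteq L$ we write $w(S)=\sum_{\ell\in S}w(\ell)$. A \emph{placement} of a
block with replication factor $r$ is a set of $r$ servers. Replication factors
come from a finite set $R$ with largest element $\rho$, and the \emph{skew} is
$\delta=\rho-\min R$.

\begin{definition}[failure aggregate]
The \emph{failure number} $f(u,P)$ is the number of servers of $P$ reachable from
$u$, counting $u$ itself. Let $\ee(k)$ be the unit vector in $\mathbb{Z}^{\rho+1}$
with its one in position $\rho-k$, where positions are numbered from $0$. The
\emph{failure aggregates} of a placement and of a multi-placement are
\[
\ff(P):=\sum_{u\in V}\ee(f(u,P)),\qquad
\gv(P_1,\dots,P_t):=\sum_{i=1}^t\ff(P_i).
\]
\end{definition}

Aggregates are compared in the lexicographic order $\lleq$, so large failure
numbers matter most. This order is preserved by addition, and comparisons are
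unaffected if $\rho$ is increased. The \emph{load} of a server is the number of
placements containing it. A multi-placement is \emph{feasible} if no load exceeds
the corresponding capacity.

An instance consists of a failure model, capacities, and a sequence
$\rho_1,\dots,\rho_m\in R$ for which a feasible multi-placement exists. Let
$\OPT_t$ be the least aggregate of a feasible multi-placement of the first $t$
blocks, with $\OPT_0=\boldsymbol0$. An \emph{online algorithm} knows the model and
the capacities, and must fix $P_t$ permanently when it learns $\rho_t$.

\begin{definition}[lossless algorithm, overhead]
An online algorithm is \emph{lossless} if
$\gv(P_1,\dots,P_t)\lleq\OPT_t$ for every instance and every $t$. It has
\emph{overhead} $\gamma$ if the load of each server $\ell$ is always at most
$\gamma c(\ell)+\kappa$, for some $\kappa$ depending only on $R$. For a randomized
algorithm, aggregates and loads are replaced by their expectations.
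\end{definition}

\begin{problem}[Online Multi-block Placement]
Given $R$ and a class of failure models, find a lossless algorithm with the least
possible overhead.
\end{problem}

Our algorithms are deterministic. Each of our lower bounds on this problem uses a
fixed sequence of blocks, so it holds even for algorithms that are shown the
sequence in advance.

We will use the following observation twice. If $P$ is the placement of any block
in an optimal multi-placement of $t$ blocks of equal size, then
\begin{equation}\label{e:marginal}
\ff(P)\lleq\OPT_t-\OPT_{t-1},
\end{equation}
because the other $t-1$ placements form a feasible multi-placement.

\section{Solving Online Replica Placement in Trees}\label{s:trees}

Write $R=\{r_1<\dots<r_s\}$ and $r_0=0$. For $1\le j\le\rho$, let $r_R(j)$ be the
least element of $R$ that is at least $j$, and let $k_R(j)=r_R(j)-j+1$. Define
\[
\alpha(R):=\sum_{j=1}^{\rho}\frac1{k_R(j)}=\sum_{i=1}^sH_{r_i-r_{i-1}}.
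\]
Enlarging $R$ can only decrease each $k_R(j)$, and so can only increase
$\alpha(R)$. In particular $\alpha(R)\le\delta+H_{\rho-\delta}$, with equality when
$R$ is an interval.

We show that $\alpha(R)$ is the least overhead on trees. We first find a matroid
whose bases are all good enough for the current block, and then show that the
quotas always leave one of these bases available.

\subsection{The Nesting Property for Priced Placements}

For the analysis, fix an integer $M>nm$ and let $F(P):=\sum_{u\in V}M^{f(u,P)}$.
For $t\le m$, the entries of $\gv(P_1,\dots,P_t)$ are the base-$M$ digits of
$\sum_iF(P_i)$. Comparing aggregates is therefore the same as comparing these
sums.

Given \emph{prices} $p:L\to\mathbb{R}$, let $\varphi(P):=F(P)+p(P)$, and let $\D_r$
be the family of $r$-element sets on which $\varphi$ is least. The next lemma is a
standard consequence of the $\mathrm{M}^\natural$-convexity of laminar convex
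functions \cite{Murota}. We include the short proof.

\begin{lemma}\label{l:nest}
For any prices, each $\D_r$ is the family of bases of a matroid. For $r<|L|$, each
member of $\D_r$ is contained in a member of $\D_{r+1}$, and each member of
$\D_{r+1}$ contains a member of $\D_r$.
\end{lemma}

\begin{proof}
For $X,Y\subseteq L$ let $d(u)=f(u,Y)-f(u,X)$. At an internal node, $d$ is the sum
of its values at the children. So from any node with $d>0$ we can descend, through
nodes with $d>0$, to a leaf $y\in Y\setminus X$. We also use the convexity
inequality $M^{a+1}+M^{b-1}\le M^a+M^b$ for integers $a<b$.

If $|X|<|Y|$, descend from the root. Moving $y$ from $Y$ to $X$ changes failure
numbers only along the path of descent, where it transfers one unit from the
larger number to the smaller. The prices cancel, so
\begin{equation}\label{e:ex1}
\varphi(X+y)+\varphi(Y-y)\le\varphi(X)+\varphi(Y).
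\end{equation}
For $X\in\D_r$ and $Y\in\D_{r+1}$ this forces $X+y\in\D_{r+1}$ and $Y-y\in\D_r$.

If $|X|=|Y|$ and $x\in X\setminus Y$, let $u$ be the lowest ancestor of $x$ with
$d(u)\ge0$. The child of $u$ leading to $x$ has $d<0$, so another child has $d>0$.
Descend from that child to $y$. Swapping $x$ and $y$ changes failure numbers only
strictly below $u$ on the paths to $x$ and $y$, again from larger to smaller.
Hence
\begin{equation}\label{e:ex2}
\varphi(X-x+y)+\varphi(Y+x-y)\le\varphi(X)+\varphi(Y).
\end{equation}
For $X,Y\in\D_r$ this gives $X-x+y\in\D_r$, which is the basis exchange
axiom.\qed
\end{proof}

We obtain the prices from a linear program in which block $t$ has only partly
arrived. For $0\le\varepsilon\le1$, take a variable $x_{i,P}\ge0$ for each $i\le t$
and each placement $P$ of size $\rho_i$, and let $v(\varepsilon)$ be the minimum of
$\sum_{i,P}F(P)x_{i,P}$ subject to
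\begin{equation}\label{e:lp}
\sum_Px_{i,P}=1\ \ (i<t),\qquad\sum_Px_{t,P}=\varepsilon,\qquad
\sum_{i,\,P\ni\ell}x_{i,P}\le c(\ell)\ \ (\ell\in L).
\end{equation}
The program is feasible because the instance is. Write $\LP_t=v(1)$ and $\LP_0=0$,
so that $v(0)=\LP_{t-1}$.

\begin{lemma}\label{l:prices}
For each $t$ there are prices $p\ge0$, a number $\varepsilon\in(0,1]$ and a
solution $x$ of \eqref{e:lp} such that
\begin{enumerate}
\item[(a)] $x_{i,P}>0$ only if $P\in\D_{\rho_i}$;
\item[(b)] the capacity constraint of $\ell$ is tight whenever $p(\ell)>0$;
\item[(c)] $F(P)\le\LP_t-\LP_{t-1}$ for every $P\in\D_{\rho_t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The dual program maximizes
$\sum_{i<t}\lambda_i+\varepsilon\lambda_t-\sum_\ell c(\ell)p(\ell)$, subject to
$p\ge0$ and $\lambda_i\le F(P)+p(P)$ whenever $|P|=\rho_i$. Its feasible region
does not depend on $\varepsilon$ and contains no line. Thus $v$ is the maximum of
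finitely many affine functions, one for each vertex, and some vertex $(\lambda,p)$
is optimal on a whole interval $[0,\varepsilon]$ with $\varepsilon>0$. Evaluating
its affine function at $1$ gives $\LP_t\ge\LP_{t-1}+\lambda_t$.

Let $x$ be a primal optimum for this $\varepsilon$. Complementary slackness gives
(a) and (b). Since some $x_{t,P}$ is positive, it also shows that $\lambda_t$ is
the least value of $\varphi$ on sets of size $\rho_t$. For $P\in\D_{\rho_t}$ we
conclude that $F(P)\le\varphi(P)=\lambda_t$, which proves (c).\qed
\end{proof}

Any sequence of placements with $F(P_t)\le\LP_t-\LP_{t-1}$ for all $t$ is lossless.
Indeed, the sum telescopes to $\LP_t$, which is at most the cost of any feasible
multi-placement of the first $t$ blocks.

\subsection{A Quota Algorithm with Overhead $\alpha(R)$}

Algorithm~\ref{a:quota} gives the replicas of a block of size $r$ the labels
$1,\dots,r$, and limits the number of replicas with each label on each server. It
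does not compute prices or offline optima, and it need not know $R$ in advance.

\begin{algorithm}[t]
\caption{Placing block $t$ within the quotas.}\label{a:quota}
$R_t\gets\{\rho_1,\dots,\rho_t\}$\;
\For{$j\gets1,\dots,\rho_t$}{
$S_j\gets$ the servers $\ell$ that already hold at least $c(\ell)/k_{R_t}(j)$
replicas labeled $j$\;}
choose distinct servers $\ell_1,\dots,\ell_{\rho_t}$, with $\ell_j\notin S_j$ for
all $j$, so that $\ff(\{\ell_1,\dots,\ell_{\rho_t}\})$ is lexicographically
least\label{ln:choose}\;
store a replica labeled $j$ on $\ell_j$, for each $j$\;
\end{algorithm}

\begin{theorem}\label{t:upper}
On every tree, Algorithm~\ref{a:quota} is lossless and puts fewer than
$\alpha(R)c(\ell)+\rho$ replicas on each server $\ell$. It uses
$O(n\rho(\rho+\log n))$ operations on vectors of length $\rho+1$ per block.
\end{theorem}

\begin{proof}
Fix $t$, and take $p$, $\varepsilon$ and $x$ from Lemma~\ref{l:prices}. We show
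that some member of $\D_{\rho_t}$ is a legal choice in line~\ref{ln:choose}. Then
the algorithm never gets stuck, and it is lossless by Lemma~\ref{l:prices}(c).

Fix a label $j\le\rho_t$. Put $r=r_{R_t}(j)$ and $k=r-j+1$, and note that
$r\le\rho_t$. Let $N$ be the number of earlier blocks of size at least $j$. Each
has exactly one replica labeled $j$, so the definition of $S_j$ gives
$c(S_j)\le kN$. On the other hand, the variables $x_{i,P}$ with $\rho_i\ge j$ sum
to $N+\varepsilon$, and
\[
\sum_{i:\,\rho_i\ge j}\ \sum_Px_{i,P}\,|P\cap S_j|\ \le\ c(S_j)\ <\ k(N+\varepsilon).
\]
So some positive variable with $\rho_i\ge j$ has $|P\cap S_j|\le k-1$. This $P$
lies in $\D_{\rho_i}$, and $\rho_i\ge r$ by the choice of $r$.

By Lemma~\ref{l:nest}, $P$ contains a set $Q\in\D_r$, and $Q$ is contained in a
member of $\D_{\rho_t}$. Moreover $|Q\setminus S_j|\ge r-(k-1)=j$. We have shown
that, in the matroid with bases $\D_{\rho_t}$, \emph{there is an independent set of
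size $j$ disjoint from $S_j$.}

Now choose the servers in order of their labels. If $\{\ell_1,\dots,\ell_{j-1}\}$
is independent, the augmentation axiom extends it to a larger independent set by a
server $\ell_j\notin S_j$. After $\rho_t$ steps we have a basis that is a legal
choice.

Since $R_t\subseteq R$, a server receives label $j$ only while it holds fewer than
$c(\ell)/k_R(j)$ replicas with that label. Its load is therefore at most
$\sum_j\lceil c(\ell)/k_R(j)\rceil<\alpha(R)c(\ell)+\rho$.

Finally, line~\ref{ln:choose} is a minimum-cost flow problem. Send $\rho_t$ units
from the root down the tree. The $k$th unit on an arc costs $\ee(k)-\ee(k-1)$,
which is positive and increasing in $k$, and arcs into leaves have capacity one.
Add a node for each label $j$, with an arc from every server outside $S_j$ and a
unit-capacity arc to the sink. The network has $O(n)$ nodes and $O(n\rho)$ arcs,
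and $\rho_t$ successive shortest path computations solve it within the stated
bound.\qed
\end{proof}

Apart from the running time, the proof uses the tree only through \eqref{e:ex1} and
\eqref{e:ex2}. The same quotas therefore match the offline optimum for any
real-valued cost that satisfies these inequalities and is shared by all blocks. An
example is $\sum_uw_u(f(u,P))$ with each $w_u$ convex, which allows failure events
to be weighted by their probabilities.

\subsection{A Matching Lower Bound}

Let $T_\rho$ be the tree whose root has $\rho$ leaf children, the \emph{outer}
servers, and one further child, the \emph{rack}, which has $\rho$ leaves of its
own. A block of size $r$ with $y$ replicas in the rack has aggregate
\begin{equation}\label{e:rack}
\ee(y)+\ee(r)+r\,\ee(1)+(2\rho-r)\,\ee(0).
\end{equation}
Only the first term depends on the placement. Give each outer server capacity
$c_0$, let $C=\rho c_0$, and give each server in the rack enough capacity for all
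blocks.

\begin{theorem}\label{t:lower}
Every lossless algorithm for $T_\rho$ with replication factors in $R$, even a
randomized one, has overhead at least $\alpha(R)$.
\end{theorem}

\begin{proof}
Let $c_0$ be a multiple of $\rho!$. Present $C$ blocks of size $r_1$, then $C$
blocks of size $r_2$, and so on. Consider the arrival of the $q$th block of size
$r_i$, and let $k=\min(r_i-r_{i-1},\lfloor C/q\rfloor)$.

One feasible multi-placement puts all blocks of smaller size entirely in the rack,
and gives each of the $q$ blocks of size $r_i$ exactly $k$ outer servers, taken in
cyclic order. All its blocks have $y\le r_i-k$. So its vector $\sum\ee(y)$ is zero
at all failure numbers above $r_i-k$. By \eqref{e:rack}, the expectation of the
algorithm's vector $\sum\ee(y)$ is lexicographically no larger. Being nonnegative,
it is also zero there. Hence, with probability one, the current block uses at least
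$k$ outer servers.

The total load of the outer servers is therefore at least
\[
\sum_{i=1}^s\sum_{q=1}^C\min\bigl(r_i-r_{i-1},\lfloor C/q\rfloor\bigr)
=\sum_{i=1}^s\ \sum_{k=1}^{r_i-r_{i-1}}\frac Ck=\alpha(R)\,C.
\]
Some outer server has expected load at least $\alpha(R)c_0$, and $c_0$ can be
arbitrarily large.\qed
\end{proof}

The same tree shows why the quotas are needed. The \emph{unreserved rule} with
factor $\gamma\ge1$ enlarges each capacity to
$\lfloor\gamma c(\ell)+\kappa\rfloor$, for a fixed $\kappa\ge0$, and places each
block optimally on the servers that still have room.

\begin{proposition}
If $R=\{r\}$, the unreserved rule is lossless on all trees if and only if
$\gamma\ge r$. If $|R|\ge2$, it is not lossless on all trees for any $\gamma$.
\end{proposition}

\begin{proof}
Let $R=\{r\}$ and $\gamma\ge r$. When block $t$ arrives, the set $S$ of full
servers satisfies $r\,c(S)\le r(t-1)$. So one of the $t$ placements of the offline
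optimum avoids $S$, and \eqref{e:marginal} shows that the rule is lossless. If
$\gamma<r$ and $c_0$ is large, then on $T_r$ the rule fills the outer servers after
$\lfloor\gamma c_0+\kappa\rfloor<C$ blocks. The next block has $y=r$, although
every block can have $y\le r-1$ offline.

If $|R|\ge2$, present blocks of size $r_1$ on $T_\rho$ until the rule has filled
the outer servers, and then one block of size $\rho$. That block has $y=\rho$.
Offline, it can go on the outer servers and all the others in the rack, so that
$y\le r_1$ throughout.\qed
\end{proof}

\subsection{Trees with All Servers at the Same Depth}

Many hierarchies have a fixed list of levels, such as rows, racks and servers. All
single servers are then equally safe, and this saves one term of the harmonic sum.

\begin{theorem}\label{t:level}
Let $R=\{r\}$ with $r\ge2$. On trees whose leaves all have the same depth, there is
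a lossless algorithm with loads at most
$c'(\ell):=\sum_{k=1}^{r-1}\lceil c(\ell)/k\rceil$. No lossless algorithm for these
trees, even a randomized one, has overhead below $H_{r-1}$.
\end{theorem}

In particular, two replicas need no extra capacity on such trees, and three
replicas need a factor of $3/2$.

\begin{proof}
All blocks have the same size, so we may plan in advance for the largest number $m$
of blocks that fit. For $t\le m$, consider the matroid with bases $\D_r$ under the
prices of Lemma~\ref{l:prices} for time $t$. By part (c) of that lemma, it suffices
to choose one basis from each of these $m$ matroids, using each server $\ell$ at
most $c'(\ell)$ times.

Let $a_t(S)$ be the least value of $|P\cap S|$ over bases $P$ of the $t$th matroid.
The packing theorem of Edmonds and Fulkerson \cite{EF} says that matroids on a
common ground set have pairwise disjoint bases if and only if
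$\sum_ta_t(S)\le|S|$ for every $S$. Replacing $\ell$ by $c'(\ell)$ parallel copies,
we need only check that $\sum_ta_t(S)\le c'(S)$ for all $S\subseteq L$. For $S=L$
this holds because $rm\le c(L)$.

Every server $\ell$ lies in some basis of the $t$th matroid. If $p(\ell)>0$, this
follows from Lemma~\ref{l:prices}(a) and (b). If $p(\ell)=0$, then
$\{\ell\}\in\D_1$ because $F$ is constant on singletons, and Lemma~\ref{l:nest}
applies. Hence $a_t(S)\le r-1$ for $S\ne L$. Also, \eqref{e:lp} and
Lemma~\ref{l:prices}(a) give $(t-1+\varepsilon)a_t(S)\le c(S)$. So $a_t(S)\ge k\ge1$
implies $t\le\lceil c(S)/k\rceil$, and
\[
\sum_ta_t(S)\le\sum_{k=1}^{r-1}\lceil c(S)/k\rceil\le c'(S).
\]

For the lower bound, insert a node above each outer server of $T_r$. This changes
\eqref{e:rack} only at failure numbers $0$ and $1$. The proof of
Theorem~\ref{t:lower} still applies with $k=\min(r-1,\lfloor C/q\rfloor)$, since
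it then examines only failure numbers above $r-k\ge1$. The outer servers receive at
least $H_{r-1}C$ replicas.\qed
\end{proof}

\section{Solving Online Replica Placement in General Graphs}\label{s:graphs}

In a general failure graph the nesting property is lost, and even placing one block
optimally is NP-hard \cite{MCM}. A lossless algorithm must place its first block
optimally, so it cannot run in polynomial time unless $\mathrm{P}=\mathrm{NP}$. We
can still determine the capacity it needs.

\subsection{A Sharp Inequality for Weighted Servers}

Give the servers weights $w\ge0$, and write $c\cdot w=\sum_\ell c(\ell)w(\ell)$.
Let $m_r$ be the largest number of blocks of size $r$ that fit within the
capacities. For $t\le m_r$, let $\mu_{r,t}$ be the largest $\mu$ such that some
feasible multi-placement of $t$ blocks of size $r$ has $w(P)\ge\mu$ for all its
placements $P$. Let $\nu_r(\mu)$ be the largest number of placements of size $r$
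and weight at least $\mu$ that fit together. Since $\mu_{r,t}\ge\mu$ exactly when
$\nu_r(\mu)\ge t$, we have
\[
W_r:=\sum_{t=1}^{m_r}\mu_{r,t}=\int_0^\infty\nu_r(\mu)\,d\mu .
\]
The proof of the next lemma uses the piecewise linear test function of Embrechts
and Puccetti \cite{EP}.

\begin{lemma}\label{l:ineq}
For all capacities and weights, $W_r\le\beta_r\,c\cdot w$.
\end{lemma}

\begin{proof}
Fix $u>1$, and let $a=1/(u+r-1)$ and $b=ua$, so that $1-ra=b-a$. Let $h$ be $0$ on
$[0,a]$, $1$ on $[b,\infty)$, and linear in between. If $x_1,\dots,x_r\ge0$ have sum
at least $1$, then $\sum_jh(x_j)\ge1$. This is clear if some $x_j\ge b$, and
otherwise $\sum_jh(x_j)\ge\sum_j(x_j-a)/(b-a)\ge1$. It follows that
$\nu_r(\mu)\le\sum_\ell c(\ell)\,h(w(\ell)/\mu)$ for $\mu>0$. Integrating over
$\mu$,
\[
W_r\le c\cdot w\int_0^\infty\frac{h(x)}{x^2}\,dx
=c\cdot w\,\frac{\ln(b/a)}{b-a}=c\cdot w\,\frac{(u+r-1)\ln u}{u-1}.
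\]
Now take the infimum over $u$.\qed
\end{proof}

The constant cannot be improved, and one system of weights is nearly extremal for
all replication factors at once. We prove this in the appendix.

\begin{lemma}\label{l:sharp}
For every $R$ and $\eta>0$, there is a set of servers with capacities at least
$1/\eta$ and nonnegative rational weights, not all zero, such that
$W_r\ge(\beta_r-\eta)\,c\cdot w$ for all $r\in R$.
\end{lemma}

\subsection{An Algorithm with Overhead $\sum_r\beta_r$}

\begin{theorem}\label{t:gupper}
For arbitrary failure models, there is a lossless algorithm that puts at most
$\sum_{r\in R}(\beta_rc(\ell)+2r)$ replicas on each server $\ell$.
\end{theorem}

\begin{proof}
First let $R=\{r\}$. For each $t\le m_r$ fix an optimal multi-placement $O_t$ of
$t$ blocks. We will take $P_t$ to be one of the placements in $O_t$. By
\eqref{e:marginal}, any such choice is lossless.

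Consider fractional choices, which assign to the placements of each $O_t$
nonnegative variables summing to one. Their load vectors form a polytope. For any
$w\ge0$, choosing the lightest placement in each $O_t$ gives a load vector of
weight at most $W_r\le\beta_r\,c\cdot w$. By the separating hyperplane theorem,
some fractional choice has load at most $\beta_rc(\ell)$ on every server $\ell$.

We round it by the method of Beck and Fiala \cite{BF}. Call a variable
\emph{floating} if it lies strictly between $0$ and $1$. Call a server
\emph{watched} if it belongs to the placements of more than $2r$ floating
variables. Suppose $N>0$ variables are floating. At most $N/2$ of the $O_t$ have a
floating variable, and fewer than $N/2$ servers are watched. So we can change the
floating variables, preserving the sum in each $O_t$ and the load of each watched
server, until one more variable becomes integral. Repeat until none is floating. A
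server's load is unchanged while it is watched, and rises by at most $2r$
afterwards.

For general $R$, run this algorithm separately for each $r\in R$ and add the loads.
In an optimal multi-placement of the first $t$ blocks, the blocks of each size form
a feasible multi-placement by themselves. So $\OPT_t$ is at least the sum of the
separate optima, and the combined algorithm is lossless.\qed
\end{proof}

\subsection{A Matching Lower Bound in Bipartite Graphs}

\begin{theorem}\label{t:glower}
Every lossless algorithm for bipartite failure models with replication factors in
$R$, even a randomized one, has overhead at least $\sum_{r\in R}\beta_r$.
\end{theorem}

\begin{proof}
Fix $0<\eta<1$. Take the servers of Lemma~\ref{l:sharp}, with their numbers $m_r$
and $\mu_{r,t}$, and let $m=\sum_{r\in R}m_r$. Add $\rho$ \emph{spare} servers of
weight zero and capacity $m$. We build a model in which heavier placements are much
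safer.

Fix an integer $Z\ge m/\eta$. For a placement $P$, let $\psi(P)=Z^i$, where $i$ is
the number of distinct values greater than $w(P)$ that occur as weights of
placements of size $|P|$. Go through $r\in R$ in decreasing order. For each set $P$
of $r$ servers, add events with arcs to exactly the servers of $P$, until the total
number of events that reach all of $P$ is $K_r+\psi(P)$. Here $K_r$ is a constant
that exceeds the number of events added for larger sizes. Events added for other
sets of size at most $r$ do not reach all of $P$, so these totals remain correct.

Present $m_r$ blocks of size $r$ for each $r\in R$, in increasing order of $r$. The
instance is feasible because the spare servers can hold everything. Consider the
arrival of the $t$th block of size $r$. No failure number exceeds $r$ at this
point. The entry of $\gv$ for failure number $r$ is a constant plus $\sum\psi(P)$,
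summed over the $t$ blocks of size $r$.

Let $\psi^*$ be the value of $\psi$ on placements of size $r$ and weight
$\mu_{r,t}$. Offline, we can put the smaller blocks on the spare servers and give
each block of size $r$ weight at least $\mu_{r,t}$. So a lossless algorithm has
$\mathbb{E}\sum\psi(P)\le t\psi^*$. A placement of weight less than $\mu_{r,t}$ has
$\psi\ge Z\psi^*$. By Markov's inequality, the current block receives such a
placement with probability at most $t/Z\le\eta$. Its expected weight is thus at
least $(1-\eta)\mu_{r,t}$.

Sum over all blocks. If the algorithm has overhead $\gamma$ with additive term
$\kappa$, then
\[
(1-\eta)\sum_{r\in R}(\beta_r-\eta)\,c\cdot w
\le\sum_\ell w(\ell)\bigl(\gamma c(\ell)+\kappa\bigr)
\le(\gamma+\kappa\eta)\,c\cdot w ,
\]
since every server of positive weight has capacity at least $1/\eta$. Letting
$\eta\to0$ completes the proof.\qed
\end{proof}

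The advantage of trees depends on the fact that $\gv$ sums over the blocks. If we
judge a multi-placement by its worst block, the advantage disappears.

\begin{corollary}
Let $R=\{r\}$, and replace $\gv(P_1,\dots,P_t)$ by the lexicographic maximum of
$\ff(P_1),\dots,\ff(P_t)$. Then the least overhead of a deterministic lossless
algorithm is $\beta_r$, both on trees and on general graphs.
\end{corollary}

\begin{proof}
The offline optimum is now nondecreasing in $t$, so any choice of $P_t$ from an
optimal $O_t$ is again lossless. The proof of Theorem~\ref{t:gupper} gives the
upper bound.

For the lower bound, scale the weights of Lemma~\ref{l:sharp} to integers, and let
$D$ be an integer larger than all of them. Join each server $\ell$ to a common root
by its own path of $D-w(\ell)$ arcs. Apart from the root, a placement $P$ has
$rD-w(P)$ nodes with failure number one and none with a larger failure number. So
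heavier placements are strictly safer, and a lossless algorithm must have
$w(P_t)\ge\mu_{r,t}$ for all $t$. Summing over $t$ gives
$\beta_r-\eta\le\gamma+\kappa\eta$ as before.\qed
\end{proof}

\section{Future Work}\label{s:future}

We have found the exact capacity factor that lets an online algorithm match the
optimal failure aggregate, for trees and for general graphs. Several intermediate
cases remain open. The graphs in Theorem~\ref{t:glower} are very large and have
many overlapping events. It would be interesting to know the factor for two
overlapping hierarchies, such as power and network, or more generally for
multitrees with few roots \cite{MCM2}. Theorem~\ref{t:level} treats trees of
uniform depth for a single replication factor only.

We have also not tried to minimize the additive term, which matters when capacities
are very small. Finally, if blocks can be deleted, an adversary may keep only the
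worst-placed ones, and some migration becomes necessary. The trade-off between
migration and extra capacity is a natural next question.

\appendix
\section{Proof of Lemma~\ref{l:sharp}}

We first solve a continuous version of the packing problem, in which slots of
weight $x$ are available with density $x^{-2}$ and slots of weight zero are free.
This step adapts the extremal construction for sums of dependent random variables
that underlies \cite{VW}. It uses the following theorem of Wang and Wang \cite{WW}.
\emph{Suppose a distribution has a monotone density on its support $[a,b]$, and its
mean lies between $a+(b-a)/r$ and $b-(b-a)/r$. Then there are $r$ random variables
with this distribution whose sum is constant.}

\begin{lemma}\label{l:measure}
For each $r\ge1$ there is a finite measure $\pi_r$ of total mass at least $\beta_r$
on $\{x\in[0,\infty)^r:\sum_jx_j\ge1\}$ such that, for every interval
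$I\subseteq(0,\infty)$,
\[
\sum_{j=1}^r\pi_r\{x:x_j\in I\}\le\int_I\frac{dz}{z^2}.
\]
\end{lemma}

\begin{proof}
For $r=1$, take the density $z^{-2}$ on $[1,\infty)$, which has mass $1=\beta_1$.
For $r=2$, let $u=1$. For $r\ge3$, consider
\[
G(u)=\frac{(u-1)(u+r-1)}u-r\ln u,\qquad G'(u)=\frac{(u-1)(u-r+1)}{u^2}.
\]
Since $G(1)=0$, $G$ decreases on $(1,r-1)$, and $G\to\infty$, there is a root
$u>r-1$. In both cases put $a=1/(u+r-1)$ and $b=ua$. Then $b+(r-1)a=1$ and
$b\ge1/2$.

The first part of $\pi_r$ takes $z\ge b$ with density $z^{-2}$ and forms the tuple
$(z,y,\dots,y)$, where $y=\max(0,1-z)/(r-1)\le a$. This part has mass $1/b$. Its
last $r-1$ coordinates have combined density $(r-1)^2/z^2$ at $y\in(0,a)$. That is
at most $y^{-2}$, because $z\ge1/2$ gives $z\ge1-z=(r-1)y$. For $r=2$ the mass is
$2=\beta_2$, and we are done.

For $r\ge3$, the interval $(a,b)$ is still unused. Since $G(u)=0$, the distribution
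on $[a,b]$ with density proportional to $z^{-2}$ has mean
\[
\frac{ab\ln u}{b-a}=\frac{u\ln u}{(u-1)(u+r-1)}=\frac1r=a+\frac{b-a}r .
\]
By the theorem of Wang and Wang, there are $r$ variables with this distribution
whose sum is $1$. The second part of $\pi_r$ is their joint law, scaled to mass
$(1/a-1/b)/r$. Its coordinates have combined density exactly $z^{-2}$ on $(a,b)$.
Using $G(u)=0$ once more, the total mass is
\[
\frac1b+\frac1r\Bigl(\frac1a-\frac1b\Bigr)=\frac1{rab}
=\frac{(u+r-1)\ln u}{u-1}\ge\beta_r .
\]
This proves the lemma.\qed
\end{proof}

We now discretize. Choose $\Lambda>1$ so large that, for every $r\in R$, the tuples
whose nonzero coordinates all lie in $[1/\Lambda,\Lambda]$ have $\pi_r$-mass
$\beta_r'\ge\beta_r-\eta/2$. Restrict $\pi_r$ to these tuples.

Let $\theta>1$ be rational, let $N$ be an integer with $\theta^N>\Lambda^2$, and let
$K$ be a positive integer. For $0\le i<N$, create a \emph{class} of $\rho$ servers,
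each with weight $\theta^i$ and capacity $K(\theta^{-i}-\theta^{-i-1})/\rho$. We
only use values of $K$ that make these capacities integers. Add one more class of
$\rho$ servers with weight zero and capacity $K$. Then
\[
c\cdot w=NK(1-1/\theta)\le NK\ln\theta .
\]

Fix $r\in R$ and a scale $y$ with $\Lambda\le y<\theta^N/\Lambda$. Multiply the
measure $\pi_r$ by $K/y$, multiply each tuple by $y$, and round each nonzero
coordinate down to a power of $\theta$. The nonzero coordinates of the scaled
tuples lie in $[1,\theta^N)$, so every rounded coordinate is the weight of a class.
We obtain a measure of mass $K\beta'_r/y$ on at most $(N+1)^r$ tuples, each with
sum at least $y/\theta$. By Lemma~\ref{l:measure}, its total use of the class of
weight $\theta^i$ is at most
\[
\frac Ky\int_{\theta^i/y}^{\theta^{i+1}/y}\frac{dz}{z^2}
=K(\theta^{-i}-\theta^{-i-1}),
\]
which is the total capacity of that class.

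Round the mass of each tuple down to an integer, and create that many blocks.
Within each class, deal the replicas to its $\rho$ servers cyclically, one block
after another. The replicas of a block then land on distinct servers, and the
capacities of the positive classes are respected. Each block uses a server of
positive weight, and these servers have total capacity less than $K$. So there are
fewer than $K$ blocks, and the class of weight zero also has enough room. Hence
\[
\nu_r(y/\theta)\ge\frac{K\beta'_r}y-(N+1)^r .
\]
Integrating over $y$ gives
\[
W_r\ge\frac1\theta\int_\Lambda^{\theta^N/\Lambda}\nu_r(y/\theta)\,dy
\ge\frac{K\beta'_r}\theta\,(N\ln\theta-2\ln\Lambda)-\theta^N(N+1)^r ,
\]
and therefore
\[
\frac{W_r}{c\cdot w}\ge\frac{\beta_r'}\theta\Bigl(1-\frac{2\ln\Lambda}{N\ln\theta}\Bigr)
-\frac{\theta^N(N+1)^r}{NK\ln\theta}.
\]
Choose $\theta$ close to $1$, then $N$ large, and then $K$ large. The right-hand
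side is then at least $\beta_r-\eta$ for every $r\in R$, and every capacity is at
least $1/\eta$.\qed

\end{document}
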